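# Limits of Adaptive Dense Subgraph Discovery: Almost-Polynomial Hardness of Approximation under Almost-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive dense subgraph discovery (ADSD) extracts a subnetwork from a graph on $n$ nodes by maximizing $|E(S)|/|S|^\lambda$, where $\lambda\in[1,2]$ is a tuning parameter. Greedy node removal approximates this objective within $2\exp\{(\lambda-1)(2-\lambda)\log n\}$. We study how far any efficient algorithm can improve this guarantee. We assume the Almost-Exponential Time Hypothesis (Almost-ETH): for every $\zeta<1$, 3SAT with $s$ clauses has no deterministic $O(2^{s^\zeta})$-time algorithm. For every $\epsilon\in(0,1)$ and rational $\lambda\in(1,2)$, we prove that no deterministic polynomial-time algorithm achieves the ratio
$$\exp\{(\lambda-1)(2-\lambda)(\log n)^{1-\epsilon}\},$$
even on unweighted bipartite graphs. The bound also holds for an efficiently computable $\lambda$ that varies with $n$, provided the displayed exponent is at least 1. Almost-polynomial hardness persists when the algorithm may choose $\lambda$ from a fixed closed subinterval of $(1,2)$ after seeing the graph. These results follow from one unconditional reduction, which turns a small loss in a Khintchine moment inequality into a large gap in adaptive density.

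**Keywords:** convex size function, densest subgraph, hardness of approximation, Khintchine inequality, limited independence, tuning parameter

## 1 Introduction

Group-level connectome studies often summarize their data by a graph whose edges record evidence of association with a disease. The analyst then seeks a set of brain regions on which this evidence is concentrated, without knowing its size. Maximizing the average degree tends to select too many regions, and maximizing the edge ratio selects too few. Wu et al. (2022) interpolate between these criteria with the adaptive density $|E(S)|/|S|^\lambda$. They optimize it by greedy node removal and select $\lambda$ from the data.

Their Theorem 1 bounds the greedy approximation ratio by $2n^{(\lambda-1)(2-\lambda)}$ for $1<\lambda<2$. Kawase and Miyauchi (2018) obtained the same ratio for this objective, which Yanagisawa and Hara (2018) call the discounted average degree. Both endpoints are easy: $\lambda=1$ can be solved exactly (Goldberg, 1984), and a single edge is a 2-approximation for $\lambda=2$. The guarantee is therefore weak precisely for the intermediate values that motivate the method.

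To our knowledge, no inapproximability result has been published for these values. Kawase and Miyauchi (2018) prove NP-hardness for a different size function, which is piecewise linear, depends on the instance, and enforces a hard size limit. The closest lower bound concerns the densest $k$-subgraph problem. Manurangsi (2026) shows that it cannot be approximated within $2^{(\log n)^{1-\epsilon}}$ under Almost-ETH. That paper originally assumed the Exponential Time Hypothesis. Its revision reports that this stronger hypothesis has been refuted, and we do not use it.

Hardness of densest $k$-subgraph does not directly transfer to ADSD. The known reduction goes the other way, by trying every $k$ (Kawase and Miyauchi, 2018). A hard instance for ADSD must control sets of all sizes, since the optimizer can abandon the intended solution for a small dense spot or for the whole graph. Hardness results for hypercontractive matrix norms (Barak et al., 2012; Bhattiprolu et al., 2023) address a similar difficulty, but use matrices with entries of both signs.

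We prove an almost-polynomial lower bound for the adaptive density under Almost-ETH. Its exponent contains the same factor $(\lambda-1)(2-\lambda)$ as the greedy upper bound. We also construct graphs that are hard for a whole interval of tuning parameters at once, so a data-driven choice within that interval does not avoid the difficulty.

## 2 Methods

### 2.1 Background: adaptive density and the complexity hypothesis

For a simple graph $G=(V,E)$ and nonempty $S\subseteq V$, let $E(S)$ be the set of edges inside $S$. Write
$$f(S;\lambda)=\frac{|E(S)|}{|S|^\lambda},\qquad \operatorname{opt}_\lambda(G)=\max_S f(S;\lambda),\qquad \gamma(\lambda)=(\lambda-1)(2-\lambda).$$
The approximation ratio of an output $S$ is $\operatorname{opt}_\lambda(G)/f(S;\lambda)$. For an interval $I=[\lambda_-,\lambda_+]\subset(1,2)$, put
$$\gamma(I)=\frac{(\lambda_--1)(2-\lambda_+)^2}{2-\lambda_-}.$$
This equals $\gamma(\lambda)$ when $I=\{\lambda\}$. All algorithms are deterministic, and logarithms are natural unless a base is shown.

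**Almost-ETH** (Manurangsi, 2026, Hypothesis 3 and Lemma 4). *For every $\zeta<1$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{s^\zeta})$.*

We use the nearly linear PCP theorem in the following form.

**PCP theorem** (Dinur, 2007; see Manurangsi, 2026, Theorem 6). *There are constants $\epsilon_0,d_0>0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $O(s\operatorname{polylog}s)$ clauses, in which each variable occurs in at most $d_0$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least an $\epsilon_0$ fraction of the output clauses.*

### 2.2 Construction of hard graphs

Our graphs are bipartite. A left node represents a sign vector, and a right node represents a list of noisy linear measurements. A set of left nodes is useful to the optimizer when its mean vector biases these measurements. We arrange that a large set can produce slightly more bias for a satisfiable formula than for an unsatisfiable one. Repeating the measurements amplifies this difference. Small left sets can produce much more bias, but we choose the relative sizes of the two sides so that the penalty $|S|^\lambda$ makes them unprofitable.

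Several ingredients come from earlier work. Subexponential reductions of this kind follow Aaronson et al. (2014) and Manurangsi (2026). Encoding an assignment as a flat vector in a subspace appears in Aaronson et al. (2009) and Guruswami et al. (2016). The extremal role of equal coefficients for moments of random sign sums is classical (Eaton, 1970). Our amplification uses the familiar principle from randomness extraction that a short observation removes little entropy (Nisan and Zuckerman, 1996).

#### 2.2.1 From a formula to linear measurements

**Lemma 1.** *There are an integer $d$, a rational $\delta_0\in(0,1]$, and a polynomial-time map from a 3-CNF formula $\Phi$ with $s$ clauses to an integer matrix $R$ with $m=O(s\operatorname{polylog}s)$ columns, such that:*

1. *Every row has $\ell_1$-norm at most 6, and every column has $\ell_1$-norm at most $d$.*
2. *If $\Phi$ is satisfiable, then $R\sigma=0$ for some $\sigma\in\{\pm1\}^m$.*
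3. *Otherwise, $R\sigma$ has at least $\delta_0m$ nonzero entries for every $\sigma\in\{\pm1\}^m$.*

Set $D=12d$ and $M=\mathrm{Id}-R^\top R/D$. The absolute row sums of $R^\top R$ are at most $6d$. Hence $\frac12\mathrm{Id}\preceq M\preceq\mathrm{Id}$, and the integer matrix $DM$ is diagonally dominant.

We can therefore write $DM$ as a sum of matrices $bb^\top$, where each $b$ has the form $e_i$ or $e_i\pm e_j$. Taking traces shows that there are at most $Dm$ terms. Pad this list of vectors with zeros to length $Dm$, and append the negative of each entry. For a uniform entry $b$ of the resulting list $\mathcal B$,
$$\mathbb Eb=0,\qquad \mathbb E\,bb^\top=M/m,\qquad \|b\|_1\le2.\tag{1}$$

#### 2.2.2 Node labels and weights

Fix an interval $I\subset(1,2)$ with rational endpoints and an integer $1\le\ell\le m/4$. Define
$$\eta=\frac\ell m,\qquad t=\sqrt\eta,\qquad \delta=\frac{\delta_0}{2592\,d},\qquad \beta=\frac{\delta\eta}{100},\qquad \theta=\beta(2-\lambda_+).$$
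Let $\xi$ be uniform on $\{\pm1\}^m$, and let $Z=\sum_i\xi_i$. Choose an even integer $r\in[2,4\ell]$ that maximizes $t^r\mathbb EZ^r/r!$, and put $\mu=(\mathbb EZ^r)^{1/r}$. For $z\in\{1,\dots,m\}$, set
$$p_z=\frac{\mu^r}{2mz^r}.$$
We call $z$ *admissible* if $p_z\le1$. There will be one graph for each admissible $z$.

The left labels form an $r$-wise independent list $\mathcal X$ of sign vectors, built from a linear code as in Alon et al. (1986). Take the least $k$ with $2^k>\sum_{j<r}\binom mj$. Greedily choose $h_1,\dots,h_m\in\mathbb F_2^k$ so that none is a sum of fewer than $r$ earlier vectors, including the empty sum. Let
$$\mathcal X=\big(((-1)^{h_i\cdot h})_{i=1}^m:\ h\in\mathbb F_2^k\big).$$
Any $r$ of the $h_i$ are linearly independent. Thus a uniform entry of $\mathcal X$ has the same moments as $\xi$ up to degree $r$.

For $x\in\mathcal X$ and $y=(b_1,\dots,b_\ell)\in\mathcal B^\ell$, define
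$$K(x,y)=\prod_{j=1}^\ell(1+\theta\langle b_j,x\rangle),\qquad K_\pm=(1\pm2\theta)^\ell.$$
Then $K_-\le K\le K_+$. The *type* $\tau$ of $y$ records how often each entry of $\mathcal B$ occurs in it. Since $K$ depends on $y$ only through its type, we also write $K(x,\tau)$. The right labels are the elements of the set $\mathcal T$ of types. Let $Q$ be the uniform measure on $\mathcal B^\ell$, so that $Q(\tau)$ is a multinomial probability.

#### 2.2.3 The unweighted graphs

Let $\Lambda$ be the least power of two that is at least $(m/\ell)^{C_1\ell}$, where $C_1$ is a sufficiently large absolute integer constant. Put $N=\Lambda^{10}$ and $n=\Lambda^{12}$, and define the rounded weights
$$w(x,\tau)=\frac{\lceil\Lambda K(x,\tau)/K_+\rceil}{\Lambda}.$$
Fix an $\mathbb F_2$-linear surjection $H:\mathbb F_{\Lambda^{11}}\to\mathbb F_2^{\log_2\Lambda}$, and read its values as the integers $0,\dots,\Lambda-1$.

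---

**Algorithm 1** Constructing the hard graphs

For each admissible $z$:

1. Create $\lfloor N/(p_z|\mathcal X|)\rfloor$ left nodes with label $x$, for each $x\in\mathcal X$.
2. Create $\lfloor NQ(\tau)\rfloor$ right nodes with label $\tau$, for each $\tau\in\mathcal T$.
3. Identify the nodes of each side with distinct elements of $\mathbb F_{\Lambda^{11}}$.
4. Join a left node $u$ with label $x$ to a right node $u'$ with label $\tau$ if $H(uu')<\Lambda w(x,\tau)$.
5. Add isolated nodes until there are $n$ nodes, and output the graph $G_z$.

---

For $\lambda\in I$, we will compare the optimum of $G_z$ with the explicit threshold
$$L_z(\lambda)=\frac{3N^{2-\lambda}}{K_+}\,e^{(1-18\beta)\Gamma},\qquad\text{where}\quad \Gamma=\frac\ell2\cdot\frac{\lambda-1}{2-\lambda}\Big(\frac{\theta z}{m}\Big)^2.\tag{2}$$

## 3 Theoretical results

The first theorem describes the reduction. It uses no complexity hypothesis.

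**Theorem 1 (Gap for an interval of tuning parameters).** *There are absolute constants $c,C>0$ with the following property. Let $\Phi$ and $m$ be as in Lemma 1, and let $I\subset(1,2)$ be a closed interval with rational endpoints. Suppose that the integer $1\le\ell\le m/4$ satisfies*
$$\Delta:=\gamma(I)\,\ell^5/m^4\ge C\log m.$$
*Then Algorithm 1 produces at most $m$ simple bipartite graphs on $n$ nodes, where $n$ depends only on $(m,\ell)$ and $\ell\le\log n\le C\ell\log(m/\ell)$. Its running time is polynomial in $n$ and the input length. Moreover:*

1. *If $\Phi$ is unsatisfiable, then $\operatorname{opt}_\lambda(G_z)\le L_z(\lambda)$ for every admissible $z$ and every $\lambda\in I$.*
2. *If $\Phi$ is satisfiable, then some admissible $z$ satisfies $\operatorname{opt}_\lambda(G_z)\ge e^{c\Delta}L_z(\lambda)$ for every $\lambda\in I$.*

Taking $\ell$ to be a power of $m$ with exponent close to 1 gives a counterpart to the greedy guarantee $2\exp\{\gamma(\lambda)\log n\}$.

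**Theorem 2 (Hardness with a known $\lambda$).** *Assume Almost-ETH and fix $\epsilon\in(0,1)$. Let $\lambda_n\in(1,2)$ be rational numbers, computable in time polynomial in $n$, such that $\gamma(\lambda_n)(\log n)^{1-\epsilon}\ge1$ for all large $n$. Then no polynomial-time algorithm approximates $\operatorname{opt}_{\lambda_n}$ within*
$$\exp\{(\lambda_n-1)(2-\lambda_n)(\log n)^{1-\epsilon}\}$$
*on all unweighted bipartite graphs with $n$ nodes, for all large $n$. In particular, this holds for every fixed rational $\lambda\in(1,2)$.*

Theorem 2 also locates the transition from the easy endpoints to the hard interior. Greedy removal has a constant ratio when $\gamma(\lambda_n)=O(1/\log n)$. Under Almost-ETH, no polynomial-time algorithm has a constant ratio once $\gamma(\lambda_n)\ge(\log n)^{-1+\epsilon}$ for a fixed $\epsilon>0$.

ADSD selects its tuning parameter after seeing the graph. The next theorem allows any such selection rule within a fixed interval, as well as longer running times.

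**Theorem 3 (Hardness with a data-driven $\lambda$).** *Fix a closed interval $I\subset(1,2)$ with rational endpoints and constants $0\le\rho<1\le\kappa$. Suppose that an algorithm, given an unweighted bipartite graph $G$ on $n$ nodes, runs in time $\exp\{O((\log n)^\kappa)\}$ and returns a rational $\hat\lambda\in I$ and a set $\hat S$ with*
$$\operatorname{opt}_{\hat\lambda}(G)\le\exp\{O((\log n)^\rho)\}\,f(\hat S;\hat\lambda).$$
*Then 3SAT with $s$ clauses can be decided in time $\exp\{O(s^\zeta)\}$ for every $\zeta>4\kappa/(5-\rho)$. In particular, Almost-ETH implies $\rho+4\kappa\ge5$.*

With $\kappa=1$, Almost-ETH thus excludes the ratio $\exp\{(\log n)^{1-\epsilon}\}$ even for a data-driven parameter. A weaker assumption suffices to exclude constant ratios: such a polynomial-time algorithm would decide 3SAT in time $\exp\{O(s^{0.81})\}$. All proofs are in Appendix A.

## 4 Discussions

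Under Almost-ETH, the large worst-case ratio of greedy ADSD reflects a difficulty of the objective itself. For every fixed rational $\lambda\in(1,2)$, the logarithm of the greedy guarantee is optimal among polynomial-time algorithms up to a factor $(\log n)^\epsilon$, for every $\epsilon>0$. Replacing greedy removal by local search or a polynomial-time relaxation cannot give a constant or polylogarithmic worst-case ratio. Since an algorithm for densest $k$-subgraph gives one for ADSD, Theorem 2 also implies the ratio of Manurangsi (2026), though without his perfect completeness.

The results have three limitations. First, the hardness conclusions are conditional, and we do not prove NP-hardness. Second, the remaining factor $(\log n)^\epsilon$ leaves room for algorithms with smaller polynomial ratios, or even some ratios of the form $n^{o(1)}$. Third, the instances are asymptotic worst cases. They do not conflict with recovery guarantees in planted models or with good performance on connectome data. They show that, under Almost-ETH, strong approximation guarantees require assumptions on the input.

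## 5 Appendix A

### 5.1 Auxiliary lemmas

Lemmas 2–5 are stated under the hypotheses of Theorem 1. Set $c=(\delta/100)^3/72$. Since $\Delta=\gamma(I)\eta^4\ell\le\eta\ell$, we can choose the absolute constant $C$ so large that
$$\ell\ge20\log(2m),\qquad \beta\ell\ge\log(2m^2),\qquad e^{c\Delta}\ge96(\ell+1)^4.\tag{3}$$
We also use $t\le1/2$ and $\beta\le1/100$ throughout.

**Lemma 2 (Moment gap).**

(a) *We have $t^r\mu^r/r!\ge(\cosh t)^m/m$, $\ \mu\ge tm/3$, and $r\ge\ell/9$.*

(b) *If $\Phi$ is unsatisfiable and $u^\top M^{-1}u=m$, then $\mathbb E\langle u,\xi\rangle^r\le m\mu^re^{-100\beta\ell}$.*

**Lemma 3 (Bias of large sets).**

(a) *If $\Phi$ is satisfiable, there are $\sigma\in\{\pm1\}^m$ with $M\sigma=\sigma$ and an admissible $z$ such that $F=\{x\in\mathcal X:\langle\sigma,x\rangle=z\}$ has at least $p_z|\mathcal X|$ entries.*

(b) *Suppose that $\Phi$ is unsatisfiable and $z$ is admissible. If a distribution $\pi$ on $\mathcal X$ satisfies $\pi(x)\le e^{7\beta\ell}/(p_z|\mathcal X|)$ for all $x$, then its mean $v$ satisfies*
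$$v^\top Mv/m\le e^{-25\beta}(z/m)^2.$$

**Lemma 4 (One measurement).** *Let $\mathbb ET=0$, $|T|\le2$, $q>1$ and $0\le\omega\le\beta/q$. Then, with $\|\cdot\|_q$ denoting the expectation norm,*
$$\log\|1+\omega T\|_q\le\tfrac12e^{4\beta}(q-1)\omega^2\,\mathbb ET^2.$$

For a node set $S$ of $G_z$, let $w(S)$ be the sum of the weights $w(x,\tau)$ over all left–right pairs of nodes in $S$.

**Lemma 5 (Removing the weights).** *For every $S$ and every $\lambda\in[1,2]$,*
$$\big||E(S)|-w(S)\big|\le\Lambda^{7(2-\lambda)}|S|^\lambda.$$

### 5.2 Proofs

#### 5.2.1 Proof of Theorem 1

**Part 1: sizes and parameters.** Let $z$ be admissible and put $\nu=z/m$. Lemma 2(a) and (3) give $z\ge\mu(2m)^{-1/r}\ge\mu/2$. Hence
$$\nu^2\ge\eta/36,\qquad 1/p_z\le2m(3/t)^{4\ell}.\tag{4}$$
Standard binomial estimates give
$$|\mathcal X|\le2\Big(\frac e{4\eta}\Big)^{4\ell},\qquad |\mathcal T|=\binom{2Dm+\ell-1}{\ell}\le\Big(\frac{e(2D+1)}\eta\Big)^\ell.$$
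For a suitable absolute $C_1$, it follows that
$$\Lambda\ge\max\{|\mathcal X|,\ |\mathcal T|,\ 1/p_z,\ e^\ell\}.\tag{5}$$
Each side therefore has at most $\Lambda^{11}$ nodes, and Algorithm 1 is well defined. The quantities $t^r$, $\mu^r$, $p_z$, $Q(\tau)$ and $K(x,\tau)$ are rational and can be computed exactly. The code and the finite field can be found by exhaustive search in time polynomial in $n$. This proves the claims about size and time.

Fix $\lambda\in I$ and introduce the conjugate exponents
$$\alpha=\frac1{2-\lambda},\qquad \alpha'=\frac1{\lambda-1}.$$
Then $\alpha\theta\le\beta$ and $\Gamma=\frac12\ell(\alpha-1)\theta^2\nu^2$. Using (4) for the last inequality, we have
$$K_+^\alpha\le e^{2\beta\ell},\qquad K_+/K_-\le e^{5\beta\ell},\qquad \beta\Gamma\ge c\Delta.\tag{6}$$
In particular $\Lambda K/K_+\ge1$, so $K/K_+\le w\le2K/K_+$.

Put $U=N^{2-\lambda}/K_+$. By (5) and (6), $U\ge\Lambda^{9(2-\lambda)}$. Lemma 5 now gives
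$$\big|f(S;\lambda)-w(S)/|S|^\lambda\big|\le U.\tag{7}$$
For a distribution $\pi$ on $\mathcal X$, write $k_\pi(y)=\mathbb E_{x\sim\pi}K(x,y)$. Expectations and norms of functions of $y$ are taken under $Q$.

**Part 2: unsatisfiable formulas.** Let $S$ have $Na_1$ left nodes and $Na_2$ right nodes. If $a_1a_2=0$, then $f(S;\lambda)=0$. Otherwise, let $\pi$ be the distribution of the label of a uniform left node of $S$. The number of nodes available for each label gives
$$\pi(x)\le\frac1{a_1p_z|\mathcal X|}.\tag{8}$$
For $y$ of type $\tau$, let $\psi(y)$ be the number of right nodes of $S$ with label $\tau$, divided by $NQ(\tau)$. Then $0\le\psi\le1$ and $\mathbb E\psi=a_2$. Moreover,
$$\frac{w(S)}{|S|^\lambda}\le2U\Psi,\qquad\text{where}\quad \Psi=\frac{a_1\,\mathbb E[k_\pi\psi]}{(a_1+a_2)^\lambda}.\tag{9}$$

*Case 1: $a_1\le e^{-2\beta\ell}$.* Since $(a_1+a_2)^\lambda\ge a_2a_1^{\lambda-1}$, inequality (6) gives
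$$\Psi\le K_+a_1^{2-\lambda}\le1.$$

*Case 2: $a_1>e^{-2\beta\ell}$.* Hölder's inequality gives $\mathbb E[k_\pi\psi]\le\|k_\pi\|_\alpha\,a_2^{\lambda-1}$. Since $(a_1+a_2)^\lambda\ge a_1a_2^{\lambda-1}$, we obtain $\Psi\le\|k_\pi\|_\alpha$.

To bound this norm, reveal the measurements one at a time. Given $b_1,\dots,b_{j-1}$, define the distribution
$$\pi_j(x)\ \propto\ \pi(x)\prod_{i<j}(1+\theta\langle b_i,x\rangle),$$
and let $v_j$ be its mean. The normalizing constants telescope, so
$$k_\pi(y)=\prod_{j=1}^\ell(1+\theta\langle b_j,v_j\rangle).$$
For every history, (6) and (8) imply
$$\pi_j(x)\le\frac{K_+}{K_-}\,\pi(x)\le\frac{e^{7\beta\ell}}{p_z|\mathcal X|}.$$
By (1) and Lemma 3(b), the variable $\langle b_j,v_j\rangle$ has conditional mean zero, absolute value at most 2, and conditional second moment at most $e^{-25\beta}\nu^2$. Integrate $k_\pi^\alpha$ over $b_\ell,b_{\ell-1},\dots,b_1$ in turn, applying Lemma 4 with $q=\alpha$ and $\omega=\theta$. This gives
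$$\log\|k_\pi\|_\alpha\le e^{-21\beta}\Gamma\le(1-18\beta)\Gamma.$$

In both cases $\Psi\le e^{(1-18\beta)\Gamma}$. By (7) and (9),
$$f(S;\lambda)\le3Ue^{(1-18\beta)\Gamma}=L_z(\lambda).$$

**Part 3: satisfiable formulas.** Take $\sigma$, $z$ and $F$ from Lemma 3(a). They do not depend on $\lambda$. Let $\pi$ be uniform on $F$, and put
$$\omega=(\alpha-1)\theta\nu,\qquad g(y)=\prod_{j=1}^\ell(1+\omega\langle b_j,\sigma\rangle).$$
We have $\alpha'\omega=\alpha\theta\nu\le\beta$, so $g>0$.

For $x\in F$, equation (1) gives $\mathbb E\langle b,x\rangle\langle b,\sigma\rangle=x^\top M\sigma/m=\nu$. Also $\theta\omega\nu=2\Gamma/\ell\le\beta^2$. Therefore
$$\mathbb E[k_\pi g]=(1+\theta\omega\nu)^\ell\ge e^{2(1-\beta^2)\Gamma}.$$
Next, $\mathbb E\langle b,\sigma\rangle^2=1$ and $(\alpha-1)(\alpha'-1)=1$. Lemma 4 thus gives $\log\|g\|_{\alpha'}\le e^{4\beta}\Gamma$. Since $2-2\beta^2-e^{4\beta}\ge1-5\beta$,
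$$\mathbb E[k_\pi g]\ge e^{(1-5\beta)\Gamma}\|g\|_{\alpha'}.\tag{10}$$

Each $\langle b_j,\sigma\rangle$ lies in $\{0,\pm1,\pm2\}$. Hence $g$ has at most $(\ell+1)^4$ level sets, each a union of types. Let $A$ be the level set contributing most to the left side of (10), and put $a=Q(A)$. The value of $g$ on $A$ is at most $\|g\|_{\alpha'}/a^{\lambda-1}$. It follows that
$$\mathbb E[k_\pi1_A]\ge Ya^{\lambda-1},\qquad\text{where}\quad Y=\frac{e^{(1-5\beta)\Gamma}}{(\ell+1)^4}.\tag{11}$$
By (3) and (6), $Y\ge96$. The left side of (11) is at most $K_+a$, so $a\ge K_+^{-\alpha}\ge1/\Lambda$.

Form $S$ by taking all right nodes whose types lie in $A$, together with $\lfloor Na/|F|\rfloor$ left nodes for each label in $F$. Enough left nodes exist because $|F|\ge p_z|\mathcal X|$ and $a\le1$. We have $|S|\le2Na$.

Rounding loses at most a factor of two on each side. On the left, this holds because $Na/|F|\ge\Lambda^8$. On the right, for each $x$,
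$$\sum_{\tau\subseteq A}\lfloor NQ(\tau)\rfloor K(x,\tau)\ge N\,\mathbb E[K(x,\cdot)1_A]-\Lambda K_+\ge\tfrac12N\,\mathbb E[K(x,\cdot)1_A],$$
where we used $NaK_-\ge\Lambda^8K_+$. Thus (11) gives
$$w(S)\ge\frac{N^2a}{4K_+}\,\mathbb E[k_\pi1_A]\ge\frac{N^2Ya^\lambda}{4K_+}.$$
Since $|S|^\lambda\le4(Na)^\lambda$, inequality (7) yields $f(S;\lambda)\ge UY/16-U\ge UY/32$. Finally, by (3) and (6),
$$\frac{f(S;\lambda)}{L_z(\lambda)}\ge\frac{e^{13\beta\Gamma}}{96(\ell+1)^4}\ge e^{c\Delta}.\qquad\square$$

#### 5.2.2 Proof of Theorem 2

We first describe a decision rule. Run an algorithm with ratio at most $e^{c\Delta}/4$ on every $G_z$. If $\Phi$ is unsatisfiable, every returned value is at most $L_z(\lambda)$. If $\Phi$ is satisfiable, some returned value is at least $4L_z(\lambda)$. Evaluating these values and the thresholds (2) to constant relative accuracy therefore decides $\Phi$. Instances with bounded $m$ can be decided directly from Lemma 1.

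Suppose that the algorithm excluded by the theorem exists. Fix a rational $\vartheta\in[1-\epsilon/10,1)$ and set $\ell=\lceil m^\vartheta\rceil$. This determines $n$, and we take $I=\{\lambda_n\}$. For large $m$, we have $\ell\le m/4$ and $\log n\le m$. Hence
$$\Delta\ge\gamma(\lambda_n)m^{1-\epsilon/2}\ge m^{\epsilon/2}\gamma(\lambda_n)(\log n)^{1-\epsilon}\ge m^{\epsilon/2}.$$
So Theorem 1 applies, and the assumed ratio is at most $e^{c\Delta}/4$.

The decision rule takes time $\operatorname{poly}(s)\exp\{O(m^\vartheta\log m)\}$. Since $m=O(s\operatorname{polylog}s)$, this is $O(2^{s^\zeta})$ for every $\zeta\in(\vartheta,1)$, contradicting Almost-ETH. $\square$

#### 5.2.3 Proof of Theorem 3

Choose a rational $\vartheta$ with $4/(5-\rho)<\vartheta<1$ and $\kappa\vartheta<\zeta$. Set $\ell=\lceil m^\vartheta\rceil$. Then
$$\Delta\ge\gamma(I)m^{5\vartheta-4},\qquad \log n=O(m^\vartheta\log m).$$
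Because $5\vartheta-4>\rho\vartheta\ge0$, Theorem 1 applies for large $m$, and the assumed ratio is at most $e^{c\Delta}/4$.

Both conclusions of Theorem 1 hold simultaneously for all $\lambda\in I$. We may therefore use the preceding decision rule with the parameter $\hat\lambda$ returned on each graph. The total time is
$$\operatorname{poly}(s)\exp\{O((m^\vartheta\log m)^\kappa)\}=\exp\{O(s^\zeta)\}.$$
If $\rho+4\kappa<5$, we can choose $\zeta<1$, which contradicts Almost-ETH. $\square$

#### 5.2.4 Proof of Lemma 1

Apply the PCP theorem, and let $s'$ be the number of output clauses. Remove unused variables, and repeat literals if necessary so that each clause has three. Encode true by $+1$ and false by $-1$. For clause $j$, with literal values $l_{j1},l_{j2},l_{j3}$, introduce three sign variables $a_j,a_j',o_j$ and the equation
$$l_{j1}+l_{j2}+l_{j3}+a_j+a_j'-o_j=0.$$
When $o_j=1$, this can be solved for $a_j,a'_j$ exactly when the clause is satisfied.

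Following Papadimitriou and Yannakakis (1991), add the equations $o_i-o_j=0$ along the edges of a bounded-degree expander on the clauses. Such graphs can be constructed in polynomial time for every order (see Dinur, 2007). By repeating edges a constant number of times, we may assume that every set of $k\le s'/2$ vertices has at least $k$ outgoing edges.

Let $R$ be the coefficient matrix of these equations. It has $m\le6s'$ columns, and the first two assertions follow.

Suppose that $\Phi$ is unsatisfiable, and take any sign vector. After a global sign change, the number $k$ of negative $o_j$ is at most $s'/2$. At least $k$ expander equations and at least $\epsilon_0s'-k$ clause equations fail. The third assertion therefore holds for any positive rational $\delta_0\le\epsilon_0/6$. $\square$

#### 5.2.5 Proof of Lemma 2

(a) Define a random nonnegative even integer $J$ by
$$\mathbb P(J=j)=\frac{t^j\,\mathbb EZ^j}{j!\,(\cosh t)^m}.$$
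Its mean is $mt\tanh t\le\ell$, so $\mathbb P(J>4\ell)\le1/4$. Since $\log\cosh t\ge0.45t^2$, we also have $\mathbb P(J=0)\le e^{-0.45\ell}\le1/4$. The remaining $2\ell$ values carry probability at least $1/2$. Hence $\mathbb P(J=r)\ge1/(4\ell)\ge1/m$, which is the first claim.

By (3), it follows that $t^r\mu^r/r!\ge e^{\ell/3}$. Using $r!\ge(r/e)^r$ and $e^x\ge ex$, we get
$$\mu\ge\frac r{et}\,e^{\ell/(3r)}\ge\frac\ell{3t}=\frac{tm}3.$$
The Khintchine bound $\mathbb EZ^r\le(r-1)!!\,m^{r/2}$ gives $\mu^2\le rm$. Thus $r\ge\ell/9$.

(b) Since $M^{-1}\succeq\mathrm{Id}+R^\top R/D$, we have, in Euclidean norm,
$$\|u\|^2-m\le-\|Ru\|^2/D.\tag{12}$$
Call a coordinate *bad* if $\big||u_i|-1\big|>1/12$, and let $k$ be the number of bad coordinates. Let $\sigma$ be the sign vector of $u$, with zeros assigned $+1$. At least $\delta_0m-dk$ rows satisfy $|(R\sigma)_j|\ge1$ and involve no bad coordinate. Each such row has $|(Ru)_j|\ge1-6/12=1/2$. Therefore
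$$4\|Ru\|^2+dk\ge\delta_0m.\tag{13}$$

For $q\ge0$, the product formula for $\cosh$ gives
$$\varphi(q):=\log\cosh(t\sqrt q)=\sum_{j\ge1}\log\Big(1+\frac{t^2q}{(j-\frac12)^2\pi^2}\Big).$$
Thus $\varphi$ is concave, and the first summand shows that $\varphi''\le-t^4/9$ on $[0,2]$. Whenever $|q-1|\ge1/12$, the value $\varphi(q)$ therefore lies at least $t^4/2592$ below the tangent at 1. This applies to $q=u_i^2$ for every bad coordinate.

Also $\varphi'(1)=\frac12t\tanh t\ge t^4$. Summing the tangent bounds and using (12) and (13), we obtain
$$\sum_i\log\cosh(tu_i)\le m\log\cosh t-t^4\Big(\frac{\|Ru\|^2}D+\frac k{2592}\Big)\le m\log\cosh t-\delta t^4m.$$
Now $\delta t^4m=100\beta\ell$. Since $r$ is even, part (a) gives
$$\mathbb E\langle u,\xi\rangle^r\le\frac{r!}{t^r}\prod_i\cosh(tu_i)\le m\mu^re^{-100\beta\ell}.\qquad\square$$

#### 5.2.6 Proof of Lemma 3

(a) Take a sign vector $\sigma$ with $R\sigma=0$, so that $M\sigma=\sigma$. For uniform $x\in\mathcal X$, $r$-wise independence gives
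$$\mu^r=\sum_{1\le|z|\le m}z^r\,\mathbb P(\langle\sigma,x\rangle=z).$$
One of these $2m$ terms is at least $\mu^r/(2m)$. Replacing $\sigma$ by $-\sigma$ if necessary makes its index $z$ positive. Then $\mathbb P(\langle\sigma,x\rangle=z)\ge p_z$, which also shows that $z$ is admissible.

(b) We may assume $v\ne0$. Put $u=\sqrt{m/(v^\top Mv)}\,Mv$. Then $u^\top M^{-1}u=m$ and $\langle u,v\rangle^2=m\,v^\top Mv$. By Jensen's inequality, $r$-wise independence, Lemma 2(b) and (3),
$$\langle u,v\rangle^r\le\mathbb E_\pi\langle u,x\rangle^r\le\frac{e^{7\beta\ell}}{p_z}\,m\mu^re^{-100\beta\ell}=2m^2z^re^{-93\beta\ell}\le z^re^{-50\beta\ell}.$$
Raise both sides to the power $2/r$, use $r\le4\ell$, and divide by $m^2$. $\square$

#### 5.2.7 Proof of Lemma 4

For $|x|\le2\omega$, we have $|\log(1+x)|\le4\omega$. Since $|q-2|\le q$, it follows that $(1+x)^{q-2}\le e^{4\beta}$ on this interval. Taylor's theorem and $\mathbb ET=0$ give
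$$\mathbb E(1+\omega T)^q\le1+\tfrac12q(q-1)e^{4\beta}\omega^2\,\mathbb ET^2.$$
Take logarithms and divide by $q$. $\square$

#### 5.2.8 Proof of Lemma 5

Let $S_x$ and $S_\tau$ be the sets of nodes of $S$ with labels $x$ and $\tau$. Expand the indicator of $\{0,\dots,\Lambda w(x,\tau)-1\}$ in the characters of $\mathbb F_2^{\log_2\Lambda}$. Its constant coefficient is $w(x,\tau)$. By Parseval's identity and Cauchy–Schwarz, the absolute values of the other coefficients sum to at most $\sqrt\Lambda$.

If $\chi$ is a nontrivial character, then $\chi\circ H$ is a nontrivial additive character of $\mathbb F_{\Lambda^{11}}$. The matrix $(\chi(H(uu')))_{u,u'}$ therefore has orthogonal rows and operator norm $\Lambda^{11/2}$. So the number of edges between $S_x$ and $S_\tau$ differs from $w(x,\tau)|S_x||S_\tau|$ by at most $\Lambda^6\sqrt{|S_x||S_\tau|}$.

Summing over labels and applying Cauchy–Schwarz with (5) bounds the total error by $\Lambda^7|S|$. The error is also at most $|S|^2$. Hence it is at most
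$$(\Lambda^7|S|)^{2-\lambda}(|S|^2)^{\lambda-1}=\Lambda^{7(2-\lambda)}|S|^\lambda.\qquad\square$$
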